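# SUFFICIENCY OR HARDNESS FOR ANALYTIC CONTROL SYSTEMS WITH A CONTROLLABLE EQUILIBRIUM UNDER AFFINE STATE AND MIXED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum principle of Biswas and de Pinho for problems with state and mixed constraints is sufficient, in normal form, for linear convex problems. We determine how far the linearity of the dynamics can be relaxed for convex terminal costs, separated convex endpoint sets and affine path constraints. Fix an autonomous real analytic system with at least two states and an interior equilibrium whose linearization is controllable. If its nonlinear part is a linear form times the state, every normal extremal is a global minimizer. For *every* other such system, it is coNP-hard to decide whether a normal extremal, known to be a strong local minimizer, is optimal or can be improved by a fixed amount. The system and a linear cost are fixed in this lower bound. Only the horizon and the time-dependent affine constraints vary.

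**Mathematics Subject Classification.** 49K15, 68Q17, 93B05.

*Keywords and phrases.* Optimal control, state and mixed constraints, sufficient conditions, computational complexity.

## 1. INTRODUCTION

Sufficiency of the maximum principle under concavity assumptions goes back to Mangasarian [15] and Arrow (see [17] for constrained problems). For nonsmooth data, sufficiency in the normal linear convex case was obtained by means of the joint Euler inclusion of de Pinho and Vinter [12]. Clarke and de Pinho [10] combined this inclusion with the Weierstrass condition under mixed constraints. Biswas and de Pinho [3] added state constraints, and their necessary conditions were later generalized in [5].

Proposition 4.3 of [3] states that normal extremals are local minimizers when the dynamics and the path constraints are linear and the other data are convex. Such a problem is a convex program, so these minimizers are global. We ask for which nonlinear dynamics this property survives, and whether it can be restored for the others by adding further conditions.

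Several kinds of partial answer are known. Generalized convexity characterizes sufficiency for an individual problem [11], and monotonicity makes some nonlinear problems convex [14]. On the negative side, one negative eigenvalue makes quadratic programming NP-hard [16], and simple nonlinearities make stability and controllability hard to decide [4, 18]. In these lower bounds the system is part of the input and its dimension grows. The shortest path problem is hard in dimension three [7], but there the hardness comes from nonconvex state constraints.

Here the system is fixed and all constraints are affine. Among analytic systems with at least two states and a controllable equilibrium, sufficiency for convex terminal costs survives exactly for

$$f(x,u)=Ax+Bu+c+\nu(x,u)\,x,\qquad \nu\ \text{a linear form}.\tag{1.1}$$

Our main result is that each of the remaining systems, the pendulum for instance, can encode SUBSET SUM. So, unless NP = coNP, no efficiently checkable supplement to the maximum principle characterizes global optimality for any one of them. We know of no earlier lower bound that holds for each individual system in such a class.

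The proof uses Brockett's observation [6] that linear feedback realizes every transition matrix of positive determinant (see also [1]). The idea that linear maps and one nonlinearity are very expressive is familiar from the control theory of neural networks [9]. In our setting the available maps are linear only to first order, and the nonlinearity must be isolated to exponential accuracy in polynomially many steps.

Section 2 describes the problem and Section 3 collects auxiliary results. The main theorems are stated and discussed in Section 4 and proved in Section 5.

**Notation:** The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$, and $e_1,\dots,e_n$ is the standard basis. The array $(x_iy_j-x_jy_i)$ is written $x\wedge y$. The group of real matrices with positive determinant is $GL_n^+$. Normal cones and subdifferentials are those of convex analysis. The letter $C$ denotes constants that may change from line to line. These constants, and those in $O(\cdot)$, depend only on $f$, $U$ and objects fixed once for $(f,U)$.

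## 2. PROBLEM AND ASSUMPTIONS

Fix $f:\mathbb R^n\times\mathbb R^k\to\mathbb R^n$ and a compact convex set $U\subset\mathbb R^k$. We study the problems

$$(P)\quad\begin{cases}\text{Minimize } l(x(T))\ \text{ subject to}\\ \dot x(t)=f(x(t),u(t)),\quad (x(t),u(t))\in S(t)\quad\text{a.e.},\\ D(t)x(t)\le d(t)\quad\text{for all }t\in[0,T],\\ x(0)\in E_0,\quad x(T)\in E_1.\end{cases}$$

The set $S(t)\subset\mathbb R^n\times U$ is defined by finitely many affine equalities and inequalities with measurable coefficients. The row vector $D$ and the scalar $d$ are continuous, $l:\mathbb R^n\to\mathbb R$ is convex, and $E_0,E_1$ are closed and convex. This is problem (LC) of [3] with nonlinear dynamics, a terminal cost, separated endpoints and constant terms in the constraints.

An admissible process is a *strong local minimizer* if it is optimal among admissible processes whose trajectories are uniformly close to its own. It is a *local $W^{1,1}$ minimizer* if the same holds for closeness in $W^{1,1}$.

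**Definition 2.1.** An admissible process $(x^*,u^*)$ is a *normal extremal* if there exist $p\in W^{1,1}$ and a finite measure $\mu\ge0$, supported in $\{t:D(t)x^*(t)=d(t)\}$, such that

$$\big(\dot p+f_x(x^*,u^*)^{\top}q,\ f_u(x^*,u^*)^{\top}q\big)\in N_{S(t)}(x^*,u^*)\quad\text{a.e.},\tag{2.1}$$

$$\langle q,f(x^*,u)\rangle\le\langle q,f(x^*,u^*)\rangle\quad\text{whenever }(x^*(t),u)\in S(t),\quad\text{a.e.},\tag{2.2}$$

$$p(0)\in N_{E_0}(x^*(0)),\qquad -q(T)\in\partial l(x^*(T))+N_{E_1}(x^*(T)).\tag{2.3}$$

Here $q(t)=p(t)+\int_{[0,t)}D^{\top}d\mu$, with the integral taken over $[0,T]$ when $t=T$.

These are the conditions of Theorem 4.1 in [3] for $(P)$, with cost multiplier one.

Call $(\bar x,\bar u)$ a *controllable equilibrium* if $f(\bar x,\bar u)=0$, $\bar u\in\operatorname{int}U$, and the pair $(f_x,f_u)(\bar x,\bar u)$ satisfies the Kalman rank condition. The lower bounds use two assumptions.

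**[A1]** The function $f$ is real analytic and $n\ge2$.

**[A2]** There is a controllable equilibrium.

We call $f$ *projective* if it has the form (1.1). This property is invariant under translations of $(x,u)$.

## 3. AUXILIARY RESULTS

In this section the origin is a controllable equilibrium, with linearization $(A,B)$.

A *schedule* $\omega$ is a piecewise constant function $K:[0,\tau]\to\mathbb R^{k\times n}$, with $\tau>0$. Let $G_\omega(t)$ be the fundamental matrix of $\dot\xi=(A+BK(t))\xi$, and call $G_\omega=G_\omega(\tau)$ the *matrix* of $\omega$. Let $\Phi_\omega$ be the time $\tau$ map of $\dot x=f(x,K(t)x)$, which is defined near $0$. We write $\omega\omega'$ for $\omega$ followed by $\omega'$. A *loop* is a schedule with matrix $I$.

By pole placement, choose $K_0$ so that $A_0=A+BK_0$ has distinct eigenvalues in $i\mathbb Z$. The constant $K_0$ on $[0,2\pi]$ is then a loop, which we denote by $\iota$.

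The next result is known [1, 6]. We include a proof for piecewise constant gains.

**Lemma 3.1.** *Every element of $GL_n^+$ is the matrix of a schedule.*

*Proof.* The matrices of schedules form a semigroup $\mathcal S$. Its closure in $GL_n^+$ contains $e^{tA_0}$ for all real $t$, by periodicity. It also contains $e^{BK}=\lim_{\tau\downarrow0}e^{\tau(A+BK/\tau)}$ for all $K$. Hence it contains the one-parameter groups generated by the matrices $e^{tA_0}BKe^{-tA_0}$. By controllability these matrices span $\mathbb R^{n\times n}$. So the closure contains a neighbourhood of $I$, and therefore equals the connected group $GL_n^+$.

The same matrices lie in the Lie algebra generated by the $A+BK$. Krener's theorem ([2], Thm. 8.1) says that, under this full rank condition, the set attainable by piecewise constant controls has interior points. Thus $\mathcal S$ contains a nonempty open set $O$. For any $G\in GL_n^+$, the open set $GO^{-1}$ meets $\mathcal S$, and so $G\in\mathcal S$. $\square$

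**Lemma 3.2.** *There is $c_0>0$ with the following property for all small $|x|$ and $\delta$. The set of states reached from $x$ at time $2\pi$, under the constraint $|u(t)-K_0x(t)|_\infty\le\delta$, lies between the balls of radii $c_0\delta$ and $C\delta$ about $\Phi_\iota(x)$.*

*Proof.* The outer bound is Gronwall's inequality. For the inner bound, take bounded controls $v_1,\dots,v_n$ that steer $\dot\xi=A_0\xi+Bv$ from $0$ to $e_1,\dots,e_n$. The final state under $u(t)=K_0x(t)+\sum s_iv_i(t)$ is a $C^1$ function of the initial state and of $s$. Its derivative in $s$ at the origin is $I$. Apply the inverse function theorem, with the initial state as a parameter. $\square$

We also use the NP-completeness of SUBSET SUM [13]: given positive integers $w_1,\dots,w_{m-1},W$ in binary, decide whether some of the $w_j$ add up to $W$.

## 4. LOWER BOUNDS AND SUFFICIENCY FOR (P)

We first specify how problems are written down. Fix a finite *alphabet* of schedules, whose members are called *letters*. Concatenations of letters are called *words*. A *programmed problem* is a problem $(P)$ with $E_0=\{0\}$, $E_1=\mathbb R^n$ and the following constraints.

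The mixed constraint is

$$|u-K(t)x|_\infty\le\delta(t),\tag{4.1}$$

where $K$ is a word and the *slack* $\delta\ge0$ is a rational constant on each of its letters.

The state constraint is given by finitely many *tests* $D_jx(s_j)\le d_j$, with rational data, placed at the starting times $s_j$ of distinct letters of the word. We let $D$ and $d_0$ be the piecewise linear interpolants of $D_j$ and $d_j$, constant before the first test and after the last. We then set

$$d(t)=d_0(t)+c\min_j|t-s_j|,\qquad c\in\mathbb N.\tag{4.2}$$

Once $f$, $U$, $l$ and the alphabet are fixed, a programmed problem is a finite string. The real numbers that define these fixed objects are not part of the input.

**Theorem 4.1.** *Assume [A1] and [A2], and suppose that $f$ is not projective. Then there exist a controllable equilibrium, taken as the origin, a finite alphabet, a linear cost $l$ and a constant $\kappa>0$ with the following property. A polynomial time algorithm converts each instance of SUBSET SUM into a programmed problem such that*

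- (i) *the zero process is a normal extremal and a strong local minimizer;*
- (ii) *if the instance has no solution, the zero process is a global minimizer;*
- (iii) *if the instance has a solution, some admissible process has cost at most $-\kappa$.*

For linear convex problems, multipliers serve as a certificate of optimality. By a *certificate rule* we mean any polynomial time algorithm that accepts or rejects a programmed problem together with an auxiliary string of polynomial length.

**Corollary 4.2.** *In the setting of Theorem 4.1, consider the programmed problems in which the zero process is a normal extremal. Suppose a certificate rule accepts some string whenever that process is optimal, and accepts none whenever it can be improved by $\kappa$. Then NP = coNP.*

Indeed, such a rule places the complement of SUBSET SUM in NP.

The next theorem involves no complexity assumption. Part (a) shows that even the local conclusion of Proposition 4.3 in [3] is lost. Part (b) gives candidates that no necessary condition for strong local optimality can discard.

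**Theorem 4.3.** *Under the assumptions of Theorem 4.1:*

- (a) *some problem $(P)$ with linear cost has a normal extremal that is not a local $W^{1,1}$ minimizer;*
- (b) *if $f$ is also affine in $u$, then for each $m$ some programmed problem with linear cost and $O(m^2)$ letters has $2^m$ strong local minimizers with distinct costs.*

The projective systems must be excluded, as the following proposition shows. The weight in its proof is a continuous time form of the Charnes–Cooper substitution [8].

**Proposition 4.4.** *If $f$ is projective, every normal extremal of $(P)$ is a global minimizer.*

*Proof.* Let $(x,u)$ be admissible and put $\xi=x-x^*$, $v=u-u^*$. With derivatives evaluated along $(x^*,u^*)$, (1.1) gives

$$\dot\xi=f_x\xi+f_uv+\nu(\xi,v)\xi.$$

Set $\psi(t)=\exp\big(-\int_0^t\nu(\xi,v)\,ds\big)$. Then $\frac{d}{dt}(\psi\xi)=\psi(f_x\xi+f_uv)$, and integration by parts yields

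$$\psi(T)\langle q(T),\xi(T)\rangle=\langle p(0),\xi(0)\rangle+\int_0^T\psi\big(\langle\dot p+f_x^{\top}q,\xi\rangle+\langle f_u^{\top}q,v\rangle\big)dt+\int_{[0,T]}\psi D\xi\,d\mu.$$

The three terms on the right are nonpositive, by (2.3), (2.1) and the support condition on $\mu$. By (2.3), $l(x(T))-l(x^*(T))\ge-\langle q(T),\xi(T)\rangle\ge0$. $\square$

For example, consider

$$\dot x_1=x_2+x_1^2,\qquad \dot x_2=u+\lambda x_1x_2,\qquad |u|\le1.$$

Proposition 4.4 applies when $\lambda=1$, and Theorem 4.1 applies for every other $\lambda$.

**Remark 4.5.** The mixed constraints in Theorem 4.1 are regular. On each letter, (4.1) is either the equality $u=K(t)x$ or a box with nonempty interior. Each of these satisfies hypothesis [H3] of [3] near the zero process. The gains take finitely many values, and the gap $\kappa$ does not depend on the instance. On the other hand, the horizon grows polynomially and some right-hand sides are exponentially small. We make no claim for a fixed horizon, and Proposition 4.4 does not cover running costs.

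## 5. PROOFS OF THEOREMS 4.1 AND 4.3

Assume [A1] and [A2], and that $f$ is not projective. We first find a loop that bends a line through the equilibrium. We then magnify this bending into a polynomial shear. Finally, we use the shear to choose bits and to add the corresponding weights.

**Lemma 5.1.** *The origin can be placed at a controllable equilibrium so that*

$$f(x,u)=Ax+Bu+\nu(x,u)x+f_r(x,u)+O(|(x,u)|^{r+1}).\tag{5.1}$$

*Here $r\ge2$, $\nu$ is a polynomial with $\nu(0,0)=0$, and $f_r$ is a homogeneous polynomial map of degree $r$ with $x\wedge f_r(x,u)\not\equiv0$.*

*Proof.* Call an equilibrium $(\bar x,\bar u)$ *radial* if $(x-\bar x)\wedge g\equiv0$, where $g$ is $f$ minus its linearization there. Suppose that all controllable equilibria are radial, and place the origin at one of them. The identities $x_1g_j=x_jg_1$ show that $g_1$ vanishes on $\{x_1=0\}$. Hence $g=\tilde\nu x$ for an analytic scalar function $\tilde\nu$.

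Since $[A\ B]$ has rank $n$, the nearby equilibria form a manifold with $k$-dimensional tangent space $\ker[A\ B]$. This space is not contained in $\{x=0\}$, since otherwise $B=0$. So there is a controllable equilibrium $(x',u')$ with $x'\ne0$.

Both $x\wedge f$ and $(x-x')\wedge f$ are polynomials of degree at most two. The same is therefore true of $x'\wedge f$ and of $\tilde\nu\,(x'\wedge x)$. Some component of $x'\wedge x$ is a nonzero linear form. Its product with $\tilde\nu$ is a polynomial of degree at most two that vanishes on its kernel, so $\tilde\nu$ is affine. Then $f$ is projective, a contradiction.

Now place the origin at a controllable equilibrium that is not radial. By analyticity, some homogeneous Taylor term $f_r$ with $r\ge2$ has $x\wedge f_r\not\equiv0$. Take the least such $r$. As above, each term of degree $2,\dots,r-1$ is a scalar polynomial times $x$. $\square$

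For a schedule $\omega$, define the homogeneous polynomial map

$$P_\omega(\xi)=\int_0^\tau G_\omega(t)^{-1}f_r\big(G_\omega(t)\xi,K(t)G_\omega(t)\xi\big)\,dt.$$

It satisfies

$$P_{\omega\omega'}(\xi)=P_\omega(\xi)+G_\omega^{-1}P_{\omega'}(G_\omega\xi).\tag{5.2}$$

**Lemma 5.2.** *For each fixed schedule there is a scalar function $\chi(x)=1+O(|x|)$ such that*

$$\Phi_\omega(x)=G_\omega\big[\chi(x)x+P_\omega(x)+O(|x|^{r+1})\big].\tag{5.3}$$

*Proof.* The solution starting at $x$ is $x(t)=G_\omega(t)x+O(|x|^2)$. Put

$$\chi_t=\exp\int_0^t\nu(x(s),K(s)x(s))\,ds=1+O(|x|).$$

By (5.1), the derivative of $\chi_t^{-1}G_\omega(t)^{-1}x(t)$ equals the integrand of $P_\omega(x)$ up to $O(|x|^{r+1})$. Integrate, and multiply by $\chi_\tau G_\omega$. $\square$

The bending produced in one part of a loop could be cancelled in another part. The next lemma shows that this does not happen for every loop.

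**Lemma 5.3.** *There is a loop $\theta$ with $\langle e_2,P_\theta(e_1)\rangle\ne0$.*

*Proof.* Write $P\sim Q$ if $P(\xi)-Q(\xi)\in\mathbb R\xi$ for all $\xi$. Suppose that $P_\theta\sim0$ for every loop $\theta$. If two schedules have the same matrix, Lemma 3.1 gives one schedule that completes both to loops. By (5.2), it follows that

$$G_\omega=G_{\omega'}\implies P_\omega\sim P_{\omega'}.$$

Take a schedule $\alpha$ with matrix $2I$ and put $Q=P_\alpha$. Comparing $\alpha\omega$ with $\omega\alpha$ gives

$$(2^{r-1}-1)P_\omega\sim G_\omega^{-1}Q(G_\omega\,\cdot)-Q.\tag{5.4}$$

Apply this to a constant $K$ on $[0,\tau]$ and differentiate at $\tau=0$:

$$(2^{r-1}-1)f_r(\xi,K\xi)-Q'(\xi)(A+BK)\xi+(A+BK)Q(\xi)\in\mathbb R\xi.$$

Subtracting the case $K=0$, we obtain

$$BKQ(\xi)\in\mathbb R\xi\quad\text{whenever }K\xi=0.$$

If $Q(\xi)\notin\mathbb R\xi$, then $KQ(\xi)$ is arbitrary here, so the range of $B$ lies in $\mathbb R\xi$. Since $B\neq0$, this confines $\xi$ to one line. Since $n\ge2$, continuity gives $Q\sim0$.

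Now (5.4) gives $P_\omega\sim0$ for all $\omega$. Differentiating as before, we find $f_r(\xi,K\xi)\in\mathbb R\xi$ for all $\xi$ and $K$. This contradicts Lemma 5.1.

Hence there are a loop $\theta_0$ and a vector $\xi$ with $P_{\theta_0}(\xi)\notin\mathbb R\xi$. Choose $G\in GL_n^+$ with $Ge_1=\xi$ and $Ge_2=\pm P_{\theta_0}(\xi)$. Let $\omega,\omega'$ have matrices $G,G^{-1}$. By (5.2),

$$P_{\omega\theta_0\omega'}(e_1)-P_{\omega\omega'}(e_1)=\pm e_2,$$

so one of these two loops has the required property. $\square$

*Proof of Theorem 4.3(a).* Let $\gamma=\langle e_2,P_\theta(e_1)\rangle$. Impose $u=K(t)x$, where $K$ is the loop $\theta$. Take $E_0=\mathbb Re_1$, $E_1=\mathbb R^n$, $D=0$, $d=1$ and $l(x)=-\gamma x_2$. The zero process is a normal extremal, with $\mu=0$ and $p(t)=\gamma G_\theta(t)^{-\top}e_2$. By (5.3), the process starting at $se_1$ has cost $-\gamma^2s^r+O(s^{r+1})$, which is negative for small $s>0$. Its trajectory tends to zero in $W^{1,1}$ as $s\to0$. $\square$

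We next magnify the bending by contracting the second coordinate before the loop and expanding it afterwards. For $i=1,2$, let $\Delta_i$ be the diagonal matrix that doubles coordinate $i$ and fixes the others.

**Lemma 5.4.** *There exist finitely many letters and a homogeneous polynomial $\pi$ of degree $r$, independent of $y_2$, with $\sigma:=\pi(e_1)\in\{-1,1\}$, such that the shear*

$$\Psi(y)=y+\pi(y)e_2$$

*is realized as follows. For each integer $M\ge1$, with $\rho=2^{-M}$, there is an explicit loop $\omega_M$ of $O(M)$ letters such that*

$$|\rho^{-1}\Phi_{\omega_M}(\rho y)-\Psi(y)|\le MR^C\rho\,|y|\tag{5.5}$$

*whenever $R\ge2$, $|y|\le R$ and $MR^C\rho\le1$. Along the way, $|x(t)|\le R^C\rho$.*

*Proof.* Let $\alpha_\pm$ have matrices $\Delta_2^{\pm1}$. Put $L=(r-1)M$ and consider the loop $\alpha_-^L\theta\alpha_+^L$. The matrix of its first $j$ letters is $H_j=\operatorname{diag}(1,h_j,1,\dots,1)$, where $\rho^{r-1}\le h_j\le1$. Write the state after these letters as $\rho H_jy^j$, so that $y^0=y$. Set $t_j=\rho^{r-1}/h_j\le1$.

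Let $P_j$ be the polynomial map of the next letter. By (5.3),

$$y^{j+1}=(1+O(\rho|y^j|))y^j+\rho^{r-1}H_j^{-1}\big[P_j(H_jy^j)+O(\rho|y^j|^{r+1})\big].$$

Define $\pi_j(y)=\langle e_2,P_j(y_1,0,y_3,\dots,y_n)\rangle$. The matrix $\rho^{r-1}H_j^{-1}$ multiplies the second coordinate by $t_j$ and the others by $\rho^{r-1}\le\rho$. Moreover,

$$\langle e_2,P_j(H_jy^j)\rangle=\pi_j(y^j)+O(h_j|y^j|^r),\qquad t_jh_j\le\rho.$$

Therefore

$$y^{j+1}=y^j+t_j\pi_j(y^j)e_2+\epsilon^j,\qquad|\epsilon^j|\le C\rho(1+|y^j|)^r|y^j|.\tag{5.6}$$

Over the three parts of the loop, the $t_j$ sum to $1-2^{-L}$, $1$ and $2(1-2^{-L})$, respectively.

Let $\mathcal E_j=\sum_{i<j}|\epsilon^i|$. The coordinates of $y^j$ other than the second are within $\mathcal E_j$ of those of $y$, and the $\pi_i$ do not depend on the second coordinate. So, as long as $\mathcal E_j\le|y|$,

$$\Big|y^j-y-\sum_{i<j}t_i\pi_i(y)e_2\Big|\le CR^{r-1}\mathcal E_j,\qquad|y^j|\le CR^{r-1}|y|.$$

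Then (5.6) gives $|\epsilon^j|\le R^C\rho|y|$. There are $O(M)$ steps. With the constant in the statement large enough, induction shows that $\mathcal E_j\le|y|$ throughout and that all states lie where (5.3) is valid.

This proves (5.5) and the bound on $x(t)$, with $\pi=\pi_{\alpha_-}+\pi_\theta+2\pi_{\alpha_+}$. Since $\pi_\theta(e_1)\ne0$, we obtain $\pi(e_1)\ne0$ after replacing $\theta$ by $\theta\theta$ if necessary.

Finally, put letters with matrices $\lambda I$ and $\lambda^{-1}I$ before and after the loop, where $\lambda=|\pi(e_1)|^{-1/(r-1)}$. This replaces $\pi$ by $\lambda^{r-1}\pi$ and preserves the estimates, with a larger $C$. $\square$

Set $\Gamma=I+e_2e_1^{\top}$ and $J=\operatorname{diag}(-1,-1,1,\dots,1)$. Our alphabet consists of the letters of Lemma 5.4, the loop $\iota$, and one schedule for each of $\Delta_1^{\pm1}$, $\Gamma^{\pm1}$, $J$ and $2I$. Fix $\rho_0\in(0,1]$ so that $Kx+v\in\operatorname{int}U$ whenever $K$ is a value of a letter, $|x|\le\rho_0$ and $|v|_\infty\le\rho_0$.

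From now on we use the scaled state $y=x/\rho=(a,z,y')$. The block $y'\in\mathbb R^{n-2}$ is absent if $n=2$.

**Proposition 5.5.** *There is an integer $c_1$ such that the following holds for all large integers $b$, with $\Lambda=2^b$, $M=c_1b$ and $\rho=2^{-M}$, and for all inputs $|y|\le\Lambda^2$.*

a) *Each of the maps $I$, $J$, $\Psi$ and*
$$\Psi_w(y)=y+(\Lambda\pi(y)-wa)e_2\qquad(w\in\mathbb Z,\ |w|\le2\Lambda)$$
*is realized by a word with zero slack, with error at most $\Lambda^{-6}|y|$. The words for $I$ and $\Psi$ are loops.*

b) *There is a word GUESS, with positive slack on one letter, that changes $a$ by $O(1)$ and $(z,y')$ by $O(\Lambda^{-4})$ for every control satisfying (4.1). For each $s\in[-4,4]$, some such control gives an output within $\Lambda^{-4}$ of $y+se_1$.*

*These words have $O(b)$ letters and can be written down in time polynomial in $b$. Along them, $|x(t)|\le\rho_0$ and $\delta(t)\le\rho_0$.*

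*Proof.* The constants in this proof are independent of $c_1$, which is chosen last. By Gronwall's inequality, a word $\omega$ of $O(b)$ letters satisfies

$$|\Phi_\omega(x)-G_\omega x|\le\Lambda^C|x|^2,\qquad|x(t)|\le\Lambda^C|x|\qquad\text{for }|x|\le\Lambda^{-C}.\tag{5.7}$$

This covers $I$ and $J$, and Lemma 5.4 covers $\Psi$. Since $\Gamma^{2w}=\Delta_2\Gamma^w\Delta_2^{-1}$, binary expansion expresses $\Gamma^{-w}$ as a product of $O(b)$ matrices of letters. Also,

$$\Psi_w=\Gamma^{-w}\circ\Delta_2^b\circ\Psi\circ\Delta_2^{-b}.$$

In this composition all intermediate values and Lipschitz constants are at most $\Lambda^C$. By (5.5) and (5.7), every error in a) is thus at most $M\Lambda^C\rho|y|$.

For GUESS, apply the word for $\Delta_1^{-4b}$, then $\iota$ with slack $\lceil4/c_0\rceil\rho\Lambda^{-4}$, then the word for $\Delta_1^{4b}$. By Lemma 3.2, the slack adds a vector $v=O(\Lambda^{-4})$ to the scaled state, and every $|v|\le4\Lambda^{-4}$ can be obtained. By (5.7), the output is within $\Lambda^C\rho$ of $y+\Delta_1^{4b}v$. For the second assertion of b), take $v=s\Lambda^{-4}e_1$.

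In all cases $|x(t)|\le\Lambda^C\rho$. A sufficiently large $c_1$ now gives every assertion. $\square$

Each test below is followed by the loop $\iota$, so tests occur at distinct times. Let $w_1,\dots,w_m$ be integers and put $\Sigma=m+\sum|w_j|$. *Stage $j$* consists of these steps:

1. Apply GUESS.
2. Apply $\Psi_{\sigma\Lambda}$.
3. Test $-a\le1/2$, then $z\le1/\Lambda$, then $-z\le1/\Lambda$.
4. Apply $\Psi_{\sigma\Lambda+w_j}$ and then $J$.

The tests force $a$ to be close to $0$ or $1$. The old value of $z$ is stored in the small deviation of $a$ from that bit, and the second shear recovers it.

**Lemma 5.6.** *For each $\eta\in(0,1/4)$ there is an integer $c_2$ such that the following holds when $\Lambda\ge c_2\Sigma^3$. Every process that starts at $0$, follows stages $1,\dots,m$ and passes their tests determines a vector $\beta\in\{0,1\}^m$ for which the scaled state after each stage $j$ is within $\eta$ of*

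$$-\beta_je_1+\Big(\sum_{i\le j}\beta_iw_i\Big)e_2.\tag{5.8}$$

*Every $\beta\in\{0,1\}^m$ occurs.*

*Proof.* Put $\varphi(a)=\sigma(a^r-a)$. This function has simple zeros at $0$ and $1$, and

$$|\varphi(a)|\ge\tfrac13\operatorname{dist}(a,\{0,1\})\qquad\text{for }a\ge-2/3.\tag{5.9}$$

Suppose inductively that a stage starts at $(a_0,z_0,y')$ with $|a_0|\le2$ and $|z_0|\le\Sigma$. All inputs during the stage are $O(\Lambda)$, so Proposition 5.5 applies and each word from part a) has error at most $\Lambda^{-4}$. The block $y'$ changes by $O(\Lambda^{-4})$ per stage. Hence $|y'|\le\Lambda^{-3}$ throughout, if $c_2$ is large.

Let $a=O(1)$ be the first coordinate after GUESS. It then drifts by $O(\Lambda^{-4})$ until $J$ is applied. The second coordinate during step 3 is therefore

$$z_0+\Lambda\varphi(a)+O(\Lambda^{-2}),\tag{5.10}$$

and at the end of the stage it is

$$-z_0-2\Lambda\varphi(a)+w_ja+O(\Lambda^{-2}).\tag{5.11}$$

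If the tests are passed, then $a\ge-2/3$ and $|z_0+\Lambda\varphi(a)|\le2/\Lambda$. By (5.9), $a=\beta_j+O(\Sigma/\Lambda)$ for some $\beta_j\in\{0,1\}$. By (5.11), the stage ends with first two coordinates

$$-\beta_j+O(\Sigma/\Lambda),\qquad z_0+\beta_jw_j+O(\Sigma^2/\Lambda).$$

The accumulated error is $O(\Sigma^3/\Lambda)$, which is at most $\eta$ for large $c_2$. This proves (5.8) and closes the induction.

Conversely, let either value of $\beta_j$ be prescribed. Since $|z_0|/\Lambda$ is small, there is $a^*$ with $|a^*-\beta_j|\le1/4$ and $\varphi(a^*)=-z_0/\Lambda$. Use GUESS with $s=a^*-a_0$. Then (5.10) is $O(\Lambda^{-2})$, and all three tests are passed. $\square$

In both constructions below, every process that passes the tests has $|x(t)|\le\rho_0$, so the constraint $u\in U$ is automatic. The test data are bounded and the test times are at least $2\pi$ apart. Along such a process, $t\mapsto D(t)x(t)-d_0(t)$ is therefore Lipschitz with a constant depending only on $(f,U)$. We take $c$ in (4.2) larger than this constant. The state constraint is then equivalent to the tests.

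*Proof of Theorem 4.3(b).* Take $w_j=2^{j-1}$, $\eta=1/8$ and $l(x)=x_2$. Let $\Lambda$ be the least power of two with $\Lambda\ge c_2\Sigma^3$. Then $b=O(m)$, so the $m$ stages have $O(m^2)$ letters.

The admissible trajectories are uniformly bounded. Since $f$ is affine in $u$, the velocity sets are compact and convex. By Filippov's compactness and selection theorems (see [19], Chap. 2), the admissible trajectories form a compact set in the uniform norm.

Lemma 5.6 divides this set into $2^m$ nonempty classes at mutual distance at least $\rho/2$. Each class is compact, and a minimizer of the cost on it is a strong local minimizer. For the class $\beta$, its cost is within $\rho/8$ of $\rho\sum_j\beta_j2^{j-1}$. These costs are distinct. $\square$

*Proof of Theorem 4.1.* Given $w_1,\dots,w_{m-1},W$, put $w_m=-W$. Fix a small $\eta>0$, depending only on $(f,U)$. Let $\Lambda$ be the least power of two with $\Lambda\ge c_2\Sigma^3$, enlarging $c_2$ as needed below. After stages $1,\dots,m$, continue as follows:

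1. Apply $J$, and call the resulting scaled state $\hat y=(\hat a,\hat z,\hat y')$.
2. Test, one at a time, the inequalities $\pm y_i\le y_1/(4n)$ for $i=2,\dots,n$.
3. Apply $\Psi$.
4. Apply the letter with matrix $2I$ exactly $M-M_0$ times.

Here $M_0$ is a large constant, chosen after $\eta$ and before $c_2$, so that we may assume $M>M_0$. The cost is

$$l(x)=x_1-2\sigma x_2.$$

The problem has $O(m\log\Sigma)$ letters, and its rational data have $O(\log\Sigma)$ bits each. It is thus produced in polynomial time. All tests have nonnegative right-hand sides, so the zero process is admissible.

*The final expansion.* Write the state after $j$ letters of step 4 as $2^j\rho y^j$. Then

$$|y^{j+1}-y^j|\le C2^j\rho|y^j|^2,\qquad\sum_{j<M-M_0}2^j\rho\le2^{-M_0}.$$

For large $M_0$ and $|y^0|\le3$, induction gives $|x(t)|\le\rho_0$ throughout this step, and

$$|2^{M_0}x(T)-y^0|\le\eta|y^0|.\tag{5.12}$$

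*The cost of an admissible process.* Consider a process that passes all tests, and put $Z=\sum_{j\le m}\beta_jw_j\in\mathbb Z$. By Lemma 5.6,

$$\hat y=\beta_me_1-Ze_2+O(\eta).$$

The tests of step 2 are evaluated at points within $\eta|\hat y|$ of $\hat y$. Hence

$$|\hat y_i|\le\frac{\hat a}{4n}+2\eta|\hat y|\qquad(i\ge2).$$

For small $\eta$, summing these inequalities gives $|\hat y|\le2|\hat a|$. Substituting this back gives

$$\hat a\ge0,\qquad|\hat z|\le\hat a/4.\tag{5.13}$$

In particular $|Z|<1$, so $Z=0$. There are two cases.

If $\beta_m=0$, then $\hat y=O(\eta)$. Since $r\ge2$, we have $|\pi(\hat y)|=O(\eta|\hat y|)$. By Proposition 5.5 and (5.12), $2^{M_0}x(T)=\hat y+O(\eta|\hat y|)$. Thus (5.13) yields

$$2^{M_0}l(x(T))\ge\hat a/2-C\eta\hat a\ge0.\tag{5.14}$$

If $\beta_m=1$, then $Z=0$ says that $\beta_1,\dots,\beta_{m-1}$ solve the instance. In this case $\hat y=e_1+O(\eta)$ and $2^{M_0}x(T)=e_1+\sigma e_2+O(\eta)$. Therefore

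$$2^{M_0}l(x(T))=-1+O(\eta)\le-1/2.\tag{5.15}$$

If the instance has no solution, only the first case occurs, and (ii) follows. If it has a solution, Lemma 5.6 gives a process with the corresponding bits and $\beta_m=1$. For that process $\hat y=e_1+O(\eta)$, so it also passes the tests of step 2. Then (5.15) gives (iii), with $\kappa=2^{-M_0-1}$.

For any instance, an admissible process with $\|x\|_\infty<\rho/2$ has $\beta_m=0$. By (5.14), the zero process is a strong local minimizer.

*The multipliers.* The two tests of step 2 with $i=2$ have rows

$$D_\pm=(\pm e_2-e_1/(4n))^{\top},$$

and both are active at the zero process. Let $\mu$ have masses $2^{M-M_0}(2n\pm\sigma)>0$ at their times, and no other mass. Let $q$ vanish before these tests and jump at each of them by its mass times $D_\pm^{\top}$. Elsewhere, let it solve

$$-\dot q=(A+BK(t))^{\top}q.$$

Define $p$ by subtracting the accumulated jumps from $q$.

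Conditions (2.1) and (2.2) are trivial before the first jump. After it the slack is zero, so $S(t)$ is locally the subspace $\{u=K(t)x\}$. The vector

$$(\dot p+A^{\top}q,\ B^{\top}q)=(-K^{\top}B^{\top}q,\ B^{\top}q)$$

is normal to this subspace, which gives (2.1). The only feasible control at $x=0$ is then $u=0$, which gives (2.2).

From either test to the final time, the transition matrix is $2^{M-M_0}I$. Hence

$$q(T)=(2n+\sigma)D_+^{\top}+(2n-\sigma)D_-^{\top}=2\sigma e_2-e_1=-\nabla l.$$

Since $E_0=\{0\}$, condition (2.3) holds too. This proves (i) and completes the proof. $\square$
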